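# Local Steering of Diffusion Models Accumulates Potential Errors at Fourth Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be steered toward a black-box reward by tilting each of its $T$ reverse transitions with an estimated potential. Known guarantees add up the errors of these transitions and require potentials with relative error $\varepsilon\ll T^{-1/2}$. For autoregressive models, local tilting cannot do better. We show that for diffusion models the threshold is $T^{-1/4}$. Under a moment condition on the posterior covariance of the target, the squared Hellinger error of the output is at most $\varepsilon^2+T\varepsilon^4$, up to logarithms. The bound involves neither the dimension nor the strength of the tilt, and the potentials may be discontinuous. We prove a matching lower bound and determine the critical accuracy in every Lebesgue norm. The same analysis controls the joint output of parallel tempering. It also shows that gradient guidance can converge even when the guidance gradient does not.

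## 1 Introduction

Test-time steering uses a frozen diffusion model for $p_0$ to sample the reward-tilted distribution

$$\tilde p_0(x)\propto p_0(x)\exp(\beta R(x)). \tag{1}$$

An exact sampler multiplies the reverse transition at step $t$ by the intermediate potential $h_t(x_t)=\mathbb E[e^{\beta R(x_0)}\mid x_t]$. In practice, $h_t$ is replaced by an estimate $\bar h_t$. We call the resulting procedure *local steering*. The RpCN algorithm of Keller et al. [10] implements it with preconditioned Crank–Nicolson (pCN) updates and parallel tempering. It needs only values of the potentials, and it avoids the loss of diversity caused by resampling in FK Steering [16].

Without resampling or another global correction, errors in the potentials propagate to the output. Suppose that every potential has relative error $\varepsilon$. Theorem 4.1 of [10] then gives a KL bound proportional to $T\varepsilon$, with a constant exponential in the range of $\beta R$. The chain rule on trajectories improves this to $T\varepsilon^2$. Rohatgi et al. [14] show that this rate is attained for autoregressive models, which motivates their backtracking algorithm. Zhu et al. [17] use an outer Metropolis correction to obtain guarantees for diffusions that are uniform in $T$.

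An autoregressive output records every decision made during generation. A diffusion model discards its trajectory and returns only the endpoint. We therefore ask:

*How accurate must the potentials be for uncorrected local steering to sample the right distribution?*

### 1.1 Our Contribution

We answer this question up to logarithmic factors, for targets with controlled posterior covariance (Assumption 3.2).

| Analysis | Bound on squared Hellinger error | Accuracy required |
|---|---|---|
| Keller et al. [10] | $e^{O(\beta(R_{\max}-R_{\min}))}\,T\varepsilon$ | $T^{-1}$ |
| Chain rule, sharp for autoregressive models [14] | $T\varepsilon^2$ | $T^{-1/2}$ |
| Theorems 4.1 and 5.1 | $\tilde\Theta(\varepsilon^2+T\varepsilon^4)$ | $T^{-1/4}$ |

In particular, steering for $\varepsilon^{-2}$ steps costs essentially no more accuracy than steering once. The errors only need to be small in $L^4$ under the target marginals. If they are measured in $L^\alpha$, the critical accuracy is $T^{-1/\min(\alpha,4)}$ (Corollary 5.2).

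We give two further consequences. Theorem 4.3 covers RpCN with replica exchange and shows that all of its outputs are jointly close to independent exact samples. Theorem 4.4 bounds the error of gradient guidance by the value error plus the *product* of the value error and the gradient error.

## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Diffusion Models

After dividing by the signal scale, the forward process in $\mathbb R^d$ is $x_t=x_0+W_{s_t}$. Here $W$ is a Brownian motion and $0=s_0<s_1<\dots<s_T$ are the noise variances. We write $p_t$ for the marginals and $p(x_t\mid x_{t+1})$ for the exact reverse kernels. To treat the initial draw as a transition, we add a dummy state $x_{T+1}$ and set $p(x_T\mid x_{T+1})=p_T(x_T)$. The schedule enters our bounds through

$$\ell=1+\log\frac{s_T}{\min_{1\le t\le T}(s_t-s_{t-1})},$$

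which is $O(\log T)$ for standard schedules.

Let $X(s)=X_0+W_s$ with $X_0\sim\tilde p_0$. Write $\pi_s$ for the density of $X(s)$ and $\tilde p_t$ for the law of $X(s_t)$. As $s$ decreases, $X(s)$ solves the reverse SDE with drift $\nabla\log\pi_s$, driven by a standard Brownian motion $\bar W$. With $\Sigma_s(y)=\mathrm{Cov}(X_0\mid X(s)=y)$, we have

$$\nabla^2\log\pi_s=s^{-2}\Sigma_s-s^{-1}I. \tag{2}$$

### 2.2 Local Steering

For $t=T,\dots,0$, the exact and the estimated tilted kernels are

$$P_t(x_{t+1},\cdot)\propto p(\cdot\mid x_{t+1})\,h_t,\qquad Q_t(x_{t+1},\cdot)\propto p(\cdot\mid x_{t+1})\,\bar h_t .$$

Here $\bar h_t\ge0$ is any measurable function for which the normalizers are positive and finite. The $P_t$ are the reverse kernels of the chain $(X(s_t))_t$. For any constants $c_t>0$, define the relative error $v_t=\bar h_t/(c_th_t)-1$. Then

$$Q_t(x,\mathrm dy)=\frac{1+v_t(y)}{1+P_tv_t(x)}\,P_t(x,\mathrm dy). \tag{3}$$

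An implementation uses kernels $\hat Q_t$, which may differ from $Q_t$ because of a learned score, a Gaussian approximation, or finitely many pCN updates. We write $\hat p_0$ for its output law.

### 2.3 Existing Error Analyses

For finite measures, let $D_{\rm H}^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. For probability measures, $\frac12D_{\rm H}^2\le\mathrm{TV}\le D_{\rm H}\le\sqrt{D_{\rm KL}}$.

The usual analysis bounds the output error by the trajectory error, through the chain rule or Girsanov's theorem (cf. [2, 10, 15]). Giapitzakis et al. [6] study the accumulation of score errors beyond such arguments. Galeati and Ling [4] prove stability of SDEs in negative Sobolev norms of the drift error, which is related to our integration by parts. Their constants depend on the dimension and on the size of the drifts. Our first-order term is the classical linear response of a Markov process (cf. [7]). We need dimension-free bounds on this term and on its remainder in a regime where the two trajectory laws are almost singular.

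## 3 A Second-Order Comparison

This section states our two tools. All proofs are in Appendix A.

### 3.1 Linear Response and Its Remainder

Consider a Markov chain $Y_0,\dots,Y_n$ in which step $k$ draws $\omega_k\sim P_k(Y_{k-1},\cdot)$ and $Y_k$ is a function of $\omega_k$. Usually $\omega_k=Y_k$. A second chain has the same initial law but uses kernels $Q_k$. Let $\mu_k$ and $\nu_k$ be the laws of the two chains at step $k$. All expectations refer to the first chain.

**Proposition 3.1.** *Let $\xi_k=\xi_k(Y_{k-1},\omega_k)\in L^4$ satisfy $\mathbb E[\xi_k\mid Y_{k-1}]=0$. Define*

$$\delta_k=\mathbb E[\xi_1+\dots+\xi_k\mid Y_k],\qquad \rho_k=\mathbb E\,D_{\rm H}^2\big((1+\xi_k/2)^2P_k(Y_{k-1},\cdot),\,Q_k(Y_{k-1},\cdot)\big).$$

*Then*

$$D_{\rm H}^2(\mu_n,\nu_n)\le C\,\mathbb E\delta_n^2+C\sum_{k=1}^n\Big(\mathbb E[\delta_{k-1}^2\xi_k^2+\xi_k^4]+\rho_k\Big).$$

Here $\xi_k$ plays the role of the first-order part of $\mathrm dQ_k/\mathrm dP_k-1$, and $\delta_k$ is the linear response of the marginal. The chain rule would give $\sum_k\mathbb E\xi_k^2$. Proposition 3.1 weights each term by $\delta_{k-1}^2$, which measures how much of the past error is visible in the current state.

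### 3.2 The Linear Response of a Diffusion

**Assumption 3.2** (Posterior covariance). The matrix $\Sigma_s(y)$ is bounded over $s\in[s_1,s_T]$ and $y\in\mathbb R^d$. Moreover, for some $\Lambda\ge1$ and all $s\in[s_1,s_T]$,

$$\mathbb E\exp\Big(\frac{\|\Sigma_s(X(s))\|_{\rm op}}{\Lambda s}\Big)\le e .$$

The boundedness requirement is qualitative and enters no estimate. By equation 2, the moment condition is an average-case Lipschitz condition on the score, similar to those in [1]. It permits well-separated modes.

**Lemma 3.3.** *Assumption 3.2 holds in each of the following cases.*

1. *$\tilde p_0$ is log-concave, with $\Lambda=1$.*
2. *The support of $p_0$ is covered by at most $e^{\Lambda_0}$ balls of radius $\sqrt{\Lambda_0s_1}$, where $\Lambda_0\ge1$. Then $\Lambda=64\Lambda_0$ for every reward and every $\beta$.*
3. *$\tilde p_0$ is a mixture of $m$ Gaussians with a common isotropic covariance, with $\Lambda=1+64\log(em)$.*

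The second case uses the covering notion of intrinsic dimension from [11, 1].

An error in a potential perturbs a diffusion along a gradient. The next proposition moves this gradient onto the test function, which the remaining steps have smoothed. For $q\ge8$, call $[a,b]\subseteq[s_1,s_T]$ a *$q$-block* if $\log(b/a)\le1/(2q\Lambda)$. In particular, $b\le2a$.

**Proposition 3.4.** *Under Assumption 3.2, let $[a,b]$ be a $q$-block and $a\le r<s<b$. For $\alpha\in\{2,4\}$, put $1/\alpha'=1-1/\alpha$ and $1/\alpha_q=1/\alpha-1/q$. Let $\phi$ be bounded and measurable, and let $u_s(x,y)=\mathbb E[\phi(x,X(r))\mid X(s)=y]$. Then every bounded $C^1$ function $w$ with bounded gradient satisfies*

$$\Big|\mathbb E\big[\nabla w(X(s))\cdot\nabla_yu_s(X(b),X(s))\big]\Big|\le C\,\|w(X(s))\|_{\alpha_q}\,\|\phi(X(b),X(r))\|_{\alpha'}\Big(\frac1{s-r}+\frac1{\sqrt{(s-r)(b-s)}}\Big).$$

No derivative of $w$ appears on the right, and integrating over $s$ costs only a logarithm.

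## 4 Theoretical Analysis

### 4.1 The Fourth-Order Law

We measure the implementation error under the target marginals:

$$\kappa_t^2=\mathbb E_{x\sim\tilde p_{t+1}}D_{\rm H}^2\big(Q_t(x,\cdot),\hat Q_t(x,\cdot)\big).$$

**Theorem 4.1.** *Suppose that Assumption 3.2 holds and that, for some $\varepsilon\in(0,1]$,*

$$\mathbb E_{\tilde p_t}\min\{v_t^4,|v_t|\}\le\varepsilon^4,\qquad t=0,\dots,T. \tag{4}$$

*Then*

$$D_{\rm H}^2(\tilde p_0,\hat p_0)\le C\Lambda\ell^3\log(e/\varepsilon)\,\varepsilon^2+C\ell^2\,T\varepsilon^4+C\sum_{t=0}^T\kappa_t^2 .$$

Equation 4 holds whenever $\|v_t\|_{L^4(\tilde p_t)}\le\varepsilon$. No regularity of the errors in space or time is assumed, so they may be chosen adversarially.

**Remark 4.2.** Suppose that $\hat Q_t\propto p^\theta(\cdot\mid x_{t+1})\bar h_t$ for a learned kernel $p^\theta$. Suppose also, as in [10], that $\beta R$ and $\log\bar h_t$ take values in an interval of length $B$. Then $\tilde p_{t+1}\le e^Bp_{t+1}$, and equation 6 below gives

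$$\kappa_t^2\le4e^{2B}\,\mathbb E_{p_{t+1}}D_{\rm H}^2\big(p(\cdot\mid x_{t+1}),p^\theta(\cdot\mid x_{t+1})\big).$$

The theorem also applies to sampling from learned unnormalized densities $f_t\approx p_t$ by Gaussian denoising [5]. For this, take $R=0$ and $\bar h_t=f_t/p_t$.

### 4.2 Parallel Tempering

RpCN runs $K+1$ trajectories at inverse temperatures $\beta_0,\dots,\beta_K$. Its swaps exchange the reverse means together with the residuals, so the temperatures must be analyzed jointly. Let $x^0,\dots,x^K$ be the previous states, $y^0,\dots,y^K$ their successors, and $\sigma(k)$ the trajectory holding $\beta_k$. The pCN updates and the swaps of [10] are Metropolis moves for

$$(y,\sigma)\ \propto\ \prod_{i=0}^Kp(y^i\mid x^i)\prod_{k=0}^K\bar h_t(y^{\sigma(k)};\beta_k). \tag{5}$$

*Idealized RpCN* draws exactly from equation 5 at every step and returns $(y^{\sigma(k)})_{k=0}^K$ at $t=0$. Let $\tilde p_t^{(k)}$ and $v_{t,k}$ be the marginals and relative errors at $\beta_k$. Choose the normalizing constants so that $v_{t,k}$ has mean zero under $\tilde p^{(k)}_t$.

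**Theorem 4.3.** *Suppose that $p_0$ satisfies Lemma 3.3(2), that $\bar h_0(\cdot;\beta_k)=e^{\beta_kR}$, and that $\sum_k\|v_{t,k}\|^2_{L^4(\tilde p_t^{(k)})}\le\varepsilon^2\le1$ for every $t$. The joint output law $\hat p^{\rm PT}$ of idealized RpCN satisfies*

$$D_{\rm H}^2\Big(\bigotimes_{k=0}^K\tilde p_0^{(k)},\ \hat p^{\rm PT}\Big)\le C(K+1)\Lambda_0\ell^3\log(e/\varepsilon)\,\varepsilon^2+C\ell^2\,T\varepsilon^4 .$$

This is also a guarantee of diversity: despite the swaps, the outputs are nearly independent.

### 4.3 Gradient Guidance

Classifier guidance [3] adds the gradient of the estimated log-potential to the drift. Its drift is therefore $\nabla\log\pi_s+\nabla V_s$, where $V_s$ is the error in the log-potential, up to an additive constant. Let $\hat\pi$ be the law at noise level $s_1$ of this SDE, started from $\pi_{s_T}$.

**Theorem 4.4.** *Under Assumption 3.2, let $V$ be jointly measurable and $C^1$ in space. Suppose that, for all $s\in[s_1,s_T]$,*

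$$\|V_s\|_{L^2(\pi_s)}\le\varepsilon,\qquad |V_s|\le B,\qquad\sqrt s\,|\nabla V_s|\le G .$$

*With $L=\log(e+(B+G)/\varepsilon)$,*

$$D_{\rm H}^2(\pi_{s_1},\hat\pi)\le C\Big(1+\log\frac{s_T}{s_1}\Big)L^2\,(\Lambda L+G^2)\,\varepsilon^2 .$$

Girsanov's theorem gives $G^2\log(s_T/s_1)$, without the factor $\varepsilon^2$. Sahu et al. [15] show that a classifier with conditional KL error $\varepsilon^2$ has mean squared gradient error $\tilde O(d\varepsilon)$ under bounds on its first two derivatives. They also show that, without smoothness, the gradient error may diverge. Theorem 4.4 needs no second derivatives. It gives convergence of the samples whenever $\varepsilon(1+G)$ vanishes faster than the logarithmic factors grow, even if $G\to\infty$.

## 5 Lower Bounds

The following examples show that the rate, the fourth moment, and a condition on the target are all needed. In each of them $R=0$, $\hat Q_t=Q_t$, and the terminal potential is exact.

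**Theorem 5.1.** *In parts (a) and (b), let $p_0=\mathcal N(0,2I_d)$ and $s_t=2t/(2T-t)$, so that $\Lambda=1$ and $\ell\le1+\log(2T)$.*

*(a) Let $d=1$, $T\ge C$ and $\varepsilon\le c$. There are potentials with $\sup|v_t|\le\varepsilon$ such that $D_{\rm H}^2(\tilde p_0,\hat p_0)\ge c\min\{1,\varepsilon^2+T\varepsilon^4\}$.*

*(b) Let $d=T$. There are potentials with $|v_t|\le1$ and $\tilde p_t(v_t\neq0)\le(\log T)^2/T$ such that $\mathrm{TV}(\tilde p_0,\hat p_0)\to1$ as $T\to\infty$.*

*(c) For every schedule with $T\ge2$ and every $\varepsilon\in(0,1)$, there are a data distribution and potentials with $\sup|v_t|\le\varepsilon$ such that $D_{\rm H}^2(\tilde p_0,\hat p_0)\ge c\min\{1,T\varepsilon^2\}$.*

The error in (a) is a travelling wave, which drags the sample at a speed quadratic in its amplitude. In physics, this mechanism is known as stochastic Stokes drift [8]. Part (c) embeds an autoregressive example like that of [14] in a diffusion with very large $\Lambda$.

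**Corollary 5.2.** *Fix $\alpha\in[1,\infty]$ and $\gamma>0$. Consider sequences of problems with $T\to\infty$, $\Lambda\ell=T^{o(1)}$, $\hat Q_t=Q_t$ and $\max_t\|v_t\|_{L^\alpha(\tilde p_t)}\le T^{-\gamma}$. If $\gamma>1/\min(\alpha,4)$, then $\mathrm{TV}(\tilde p_0,\hat p_0)\to0$. If $\gamma<1/\min(\alpha,4)$, this can fail for Gaussian targets.*

## 6 Conclusion

Local steering tolerates potential errors up to $T^{-1/4}$ in a diffusion model with controlled posterior covariance, compared with $T^{-1/2}$ in an autoregressive model. The first-order effect of the errors grows only logarithmically with $T$, and the accumulating part is a second-order drift.

The exponents are sharp. We have not optimized the logarithms or the dependence on $\Lambda$. Our results describe how errors propagate, and they do not assert that a particular estimate, such as the Tweedie approximation, is accurate.

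## References

[1] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[2] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In *ICLR*, 2023.

[3] P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. In *NeurIPS*, 2021.

[4] L. Galeati and C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670, 2022.

[5] R. Gao, Y. Song, B. Poole, Y. N. Wu, and D. P. Kingma. Learning energy-based models by diffusion recovery likelihood. In *ICLR*, 2021.

[6] G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

[7] M. Hairer and A. J. Majda. A simple framework to justify linear response theory. *Nonlinearity*, 23, 2010.

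[8] K. M. Jansons and G. D. Lythe. Stochastic Stokes drift. *Physical Review Letters*, 81, 1998.

[9] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[10] J. A. Keller, T. Transue, Q. Li, S.-H. Wang, and B. Wang. Test-time sequential steering of diffusion models via preconditioned Crank-Nicolson. In *NeurIPS*, 2026.

[11] G. Li and Y. Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. In *NeurIPS*, 2024.

[12] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

[13] G. Pisier. Riesz transforms: a simpler analytic proof of P. A. Meyer's inequality. In *Séminaire de Probabilités XXII*, 1988.

[14] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.

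[15] S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

[16] R. Singhal, Z. Horvitz, R. Teehan, M. Ren, Z. Yu, K. McKeown, and R. Ranganath. A general framework for inference-time scaling and steering of diffusion models. In *ICML*, 2025.

[17] Y. Zhu, C. Wang, M. Chen, and Y. Lu. Stein guidance without gradients: discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.

## A Technical Proofs

### A.1 Preliminaries

Write $|\mu|$ for the mass of a finite measure. The Hilbert space inequality $\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|g\|$ gives

$$D_{\rm H}\big(\mu/|\mu|,\ \nu/|\nu|\big)\le2D_{\rm H}(\mu,\nu)/\sqrt{|\nu|}. \tag{6}$$

We also use the triangular discrimination $\Delta(\mu,\nu)=\int(\mathrm d\mu-\mathrm d\nu)^2/(\mathrm d\mu+\mathrm d\nu)$ of finite measures. It satisfies $D_{\rm H}^2\le\Delta\le2D_{\rm H}^2$. Its integrand is convex and homogeneous, so it obeys data processing. The derivative of $(a-b)^2/(a+b)$ in $a$ lies in $[-3,1]$, so

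$$|\Delta(\mu,\nu)-\Delta(\mu',\nu)|\le3\|\mu-\mu'\|_1. \tag{7}$$

The next lemma is a form of Hellinger subadditivity (cf. [9]).

**Lemma A.1.** *For finite measures $\mu,\nu$ and Markov kernels $S,Q$,*

$$\Delta(\mu\otimes S,\nu\otimes Q)\le\Delta(\mu,\nu)+4\int\Delta\big(S(x,\cdot),Q(x,\cdot)\big)\,\mu(\mathrm dx).$$

*Proof.* Fix $x$, let $a,b$ be the densities of $\mu,\nu$ at $x$, and identify $S,Q$ with their densities. The case $ab=0$ is immediate. Otherwise put $\lambda=a/(a+b)$ and $M=\lambda S+(1-\lambda)Q$. Since $S=M+(1-\lambda)(S-Q)$ and $Q=M-\lambda(S-Q)$,

$$\Delta(aS,bQ)-\frac{(a-b)^2}{a+b}=\frac{4ab}{a+b}\Big(1-\int\frac{SQ}M\Big)=\frac{4ab}{a+b}\,\lambda(1-\lambda)\int\frac{(S-Q)^2}{M}.$$

As $M\ge\lambda(1-\lambda)(S+Q)$, this is at most $4a\,\Delta(S,Q)$. Integrate over $x$. □

We use two standard results of Gaussian analysis. Their constants do not depend on $d$. We write $|\cdot|_F$ for the Frobenius norm.

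**(F1) Meyer's inequality** ([13]; [12, Section 1.5]). Let $g\sim\mathcal N(0,I_d)$, and let $F:\mathbb R^d\to\mathbb R^d$ be bounded and $C^1$ with bounded derivative. For $8/7\le\alpha\le2$,

$$\|g\cdot F(g)-\operatorname{div}F(g)\|_\alpha\le C\big(\big\||F(g)|\big\|_\alpha+\big\||\nabla F(g)|_F\big\|_\alpha\big).$$

**(F2) Clark–Ocone bound.** Let $Y$ solve an SDE from a fixed point for time $\tau$, with standard additive noise and a smooth drift with bounded derivative. Suppose that the random variable $\mathcal J$ bounds the operator norm of the Jacobian of the flow from every intermediate time to $\tau$. For every polynomial $f$ and $2\le\alpha\le8$,

$$\|f(Y_\tau)-\mathbb Ef(Y_\tau)\|_\alpha\le C\sqrt\tau\,\big\|\mathcal J\,|\nabla f(Y_\tau)|\big\|_\alpha .$$

Indeed, that Jacobian is the Malliavin derivative of $Y_\tau$ [12, Section 2.2]. The bound follows from the Clark–Ocone formula [12, Section 1.3] and the Burkholder–Davis–Gundy inequality.

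### A.2 Proof of Proposition 3.1

We compare $\nu_k$ with a bounded version of its linear approximation $(1+\delta_k)\mu_k$.

**Step 1: a cutoff.** Fix a smooth $\theta:\mathbb R\to[\frac12,\frac32]$ with $\theta(z)=1+z$ for $|z|\le\frac14$ and $\theta'(z)=0$ for $|z|\ge1$. Write $\mathcal R_f(z,\xi)=f(z+\xi)-f(z)-f'(z)\xi$. Since $|\theta''(z)|\le Cz^2$, both functions $Cz^4\pm\theta(z)$ are convex. Hence

$$|\mathcal R_\theta(z,\xi)|\le C\,\mathcal R_{z^4}(z,\xi),\qquad \mathcal R_{z^4}(z,\xi)\le8z^2\xi^2+3\xi^4 . \tag{8}$$

The function $\sqrt\theta$ has a bounded second derivative, and $(\sqrt\theta)'-\frac12\sqrt\theta$ is Lipschitz and vanishes at zero. Therefore

$$\big|\sqrt{\theta(z+\xi)}-\sqrt{\theta(z)}\,(1+\xi/2)\big|\le C(|z\xi|+\xi^2). \tag{9}$$

**Step 2: an approximate transition.** Put

$$m_k=\theta(\delta_k)\mu_k,\qquad U_k=\delta_{k-1}+\xi_k,\qquad e_k=\mathbb E[\delta_{k-1}^2\xi_k^2+\xi_k^4].$$

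We have $\mathbb E[U_k\mid Y_{k-1}]=\delta_{k-1}$ and, by the Markov property, $\mathbb E[U_k\mid Y_k]=\delta_k$.

Write the measure $\theta(U_k)\,\mu_{k-1}\otimes P_k$ as $m'\otimes S$, with $S$ a Markov kernel. Let $m''$ be the measure that it induces on $Y_k$. The densities of $m'$ and $m''$ with respect to $\mu_{k-1}$ and $\mu_k$ are $\mathbb E[\theta(U_k)\mid Y_{k-1}]$ and $\mathbb E[\theta(U_k)\mid Y_k]$. Expand $\theta(U_k)$ around $\delta_{k-1}$ and around $\delta_k$, respectively. The linear terms vanish, so equation 8 gives

$$\|m'-m_{k-1}\|_1\le Ce_k,$$

$$\|m''-m_k\|_1\le C(\mathbb EU_k^4-\mathbb E\delta_k^4)\le C(\mathbb E\delta_{k-1}^4-\mathbb E\delta_k^4+8e_k).$$

By equation 9 and the triangle inequality,

$$\mathbb E\,D_{\rm H}^2\big(\theta(U_k)P_k,\ \theta(\delta_{k-1})Q_k\big)\le C(e_k+\rho_k).$$

Normalize both kernels using equation 6. Since $\frac12\le\theta\le\frac32$, we obtain $\int\Delta(S,Q_k)\,\mathrm dm'\le C(e_k+\rho_k)$.

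**Step 3: telescoping.** Data processing and Lemma A.1 give $\Delta(m'',\nu_k)\le\Delta(m',\nu_{k-1})+C(e_k+\rho_k)$. Applying equation 7 twice,

$$\Delta(m_k,\nu_k)\le\Delta(m_{k-1},\nu_{k-1})+C(e_k+\rho_k)+C_1(\mathbb E\delta_{k-1}^4-\mathbb E\delta_k^4),$$

where $C_1$ is the same absolute constant for every $k$. Since $\delta_0=0$ and $m_0=\nu_0$, summing yields $\Delta(m_n,\nu_n)\le C\sum_k(e_k+\rho_k)$. Finally, $D_{\rm H}^2(\mu_n,m_n)\le C\,\mathbb E\delta_n^2$, and the triangle inequality completes the proof. □

### A.3 Proof of Lemma 3.3

In case 1, the posterior is $s^{-1}$-strongly log-concave. The Brascamp–Lieb inequality gives $\Sigma_s\preceq sI$.

In case 2, $\Sigma_s$ is bounded because the support is. Write $X(s)=X_0+\sqrt s\,g$ and $\varrho=\sqrt{\Lambda_0s_1}$. Let $z_0$ be a center within distance $\varrho$ of $X_0$, chosen as a function of $X_0$. Let $z$ be the center nearest to $X(s)$. Let $M$ be the largest value of $|g\cdot u|$ over the unit vectors $u$ pointing from $z_0$ to the other centers, or zero if there are none.

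From $|X(s)-z|\le|X(s)-z_0|$ we get $|z-z_0|\le2\varrho+2\sqrt sM$. Thus $|X_0-z|^2\le18\Lambda_0s+8sM^2$ for $s\ge s_1$. Also,

$$\|\Sigma_s\|_{\rm op}\le\mathbb E[|X_0-z|^2\mid X(s)],\qquad \mathbb Ee^{M^2/4}\le\sqrt2\,e^{\Lambda_0}.$$

Jensen's inequality gives $\mathbb E\exp(\|\Sigma_s\|_{\rm op}/(32s))\le e^{2\Lambda_0}$. A second application gives the claim.

In case 3, let the common covariance be $\varsigma^2I$, and let $\Sigma'$ be the posterior covariance for the discrete law of the means. Then

$$\Sigma_s=\frac{\varsigma^2s}{\varsigma^2+s}I+\Big(\frac s{\varsigma^2+s}\Big)^2\Sigma'_{s+\varsigma^2},\qquad\text{so}\qquad\frac{\|\Sigma_s\|_{\rm op}}s\le1+\frac{\|\Sigma'_{s+\varsigma^2}\|_{\rm op}}{s+\varsigma^2}.$$

Apply case 2 with $\Lambda_0=\log(em)$, followed by Jensen's inequality. □

### A.4 Proof of Proposition 3.4

**Step 1: moments of the reverse transition.** Define

$$\mathcal J=\exp\int_r^s\frac{\|\Sigma_\tau(X(\tau))\|_{\rm op}}{\tau^2}\,\mathrm d\tau,\qquad A(y)=\mathbb E[\mathcal J^8\mid X(s)=y]^{1/8}\ge1 .$$

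By equation 2 and Grönwall's inequality, $\mathcal J$ bounds the Jacobians of the reverse flow within $[r,s]$. Apply Jensen's inequality to the probability measure $\mathrm d\tau/(\tau\log(s/r))$. Since $2q\log(s/r)\le1/\Lambda$, Assumption 3.2 gives $\mathbb E\mathcal J^{2q}\le e$. Hence

$$\|A(X(s))^2\|_q\le e . \tag{10}$$

Now condition on $X(s)=y$, and put $Z=(X(r)-\mathbb E[X(r)\mid X(s)=y])/\sqrt{s-r}$. By (F2), $\|u\cdot Z\|_8\le CA|u|$ for every vector $u$. Let $M$ be symmetric with $|M|_F=1$ and rows $M_i$. Then

$$\big\||MZ|\big\|_8^2\le\sum_i\|M_i\cdot Z\|_8^2\le CA^2 .$$

Applying (F2) again, followed by Hölder's inequality,

$$\|Z^\top MZ-\mathbb E\,Z^\top MZ\|_4\le C\|\mathcal J\|_8\,\big\||MZ|\big\|_8\le CA^2 .$$

**Step 2: derivatives of the test function.** The law of $X(r)$ given $X(s)=y$ is an exponential family with natural parameter $y/(s-r)$. With expectations under this law,

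$$\nabla_yu_s=\frac{\mathbb E[\phi Z]}{\sqrt{s-r}},\qquad\nabla_y^2u_s=\frac{\mathbb E[\phi\,(ZZ^\top-\mathbb EZZ^\top)]}{s-r}.$$

Let $\Phi(x,y)=\mathbb E[|\phi(x,X(r))|^{\alpha'}\mid X(s)=y]^{1/\alpha'}$. Test the two identities against unit vectors and against symmetric matrices with $|M|_F=1$. Since $\alpha\le4$, Step 1 and Hölder's inequality give

$$|\nabla_yu_s|\le\frac{CA\Phi}{\sqrt{s-r}},\qquad|\nabla_y^2u_s|_F\le\frac{CA^2\Phi}{s-r}.$$

Both derivatives are bounded, because $\Sigma$ and $\phi$ are.

Evaluate them at $(X(b),X(s))$ and remove the conditioning. By the Markov property, $\|\Phi\|_{\alpha'}=\|\phi(X(b),X(r))\|_{\alpha'}$, which we abbreviate to $\|\phi\|_{\alpha'}$. The exponent $\alpha_q'$ conjugate to $\alpha_q$ satisfies $1/\alpha_q'=1/\alpha'+1/q$ and lies in $[8/7,2]$. By equation 10,

$$\big\||\nabla_yu_s|\big\|_{\alpha_q'}\le\frac{C\|\phi\|_{\alpha'}}{\sqrt{s-r}},\qquad\big\||\nabla_y^2u_s|_F\big\|_{\alpha_q'}\le\frac{C\|\phi\|_{\alpha'}}{s-r}. \tag{11}$$

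**Step 3: integration by parts.** Given $X_0$ and $X(b)$, the process $X$ is a Brownian bridge. Thus $X(s)=z+\varsigma g$, where $z$ is a function of $(X_0,X(b))$, $g$ is an independent standard Gaussian, and $\varsigma^2=s(b-s)/b\ge(b-s)/2$. Put $F(g)=\nabla_yu_s(X(b),z+\varsigma g)$, so that $\nabla F=\varsigma\nabla^2_yu_s$. Gaussian integration by parts gives

$$\mathbb E[\nabla w(X(s))\cdot F(g)]=\varsigma^{-1}\,\mathbb E\big[w(X(s))\,\big(g\cdot F(g)-\operatorname{div}F(g)\big)\big].$$

Apply Hölder's inequality, then (F1) conditionally on $(X_0,X(b))$, and then equation 11. □

### A.5 Proof of Theorem 4.1

**Step 1: linearizing one transition.** Let $\psi(v)=\min\{v^4,|v|\}$ and $w_t=\min\{v_t,1\}$. Since $v_t\ge-1$, we have $|w_t|\le1$ and $w_t^4\le\psi(v_t)$. Put $\xi_t(x,y)=w_t(y)-P_tw_t(x)$. Under the exact chain, $\|w_t\|_4\le\varepsilon$ and $\|\xi_t\|_4\le2\varepsilon$.

Fix $x$ and drop the index $t$. Checking the cases $|v|\le1$ and $v>1$ gives $(\sqrt{1+v}-1-w/2)^2\le2\psi(v)$. Let $z=\|1+w/2\|_{L^2(P)}\in[\frac12,\frac32]$. By equations 3 and 6,

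$$D_{\rm H}^2\big(Q,\ z^{-2}(1+w/2)^2P\big)\le C\,P\psi(v).$$

Since $z^2=1+Pw+P(w^2)/4$, we have $z^{-1}=1-Pw/2+O(P(w^2))$. Consequently,

$$z^{-1}(1+w/2)-(1+\xi/2)=-\tfrac14\,w\,Pw+O(P(w^2)).$$

The squared $L^2(P)$ norm of this difference is at most $CP(w^4)$. Averaging over $x\sim\tilde p_{t+1}$ and using the triangle inequality, we obtain

$$\mathbb E\,D_{\rm H}^2\big((1+\xi_t/2)^2P_t,\hat Q_t\big)\le C(\varepsilon^4+\kappa_t^2). \tag{12}$$

In particular,

$$\mathbb E\,D_{\rm H}^2(P_t,\hat Q_t)\le C(\varepsilon^2+\kappa_t^2). \tag{13}$$

**Step 2: linear response on a block.** Set $q=8\log(e/\varepsilon)$ and $\alpha=4$. Since $|w_t|\le1$,

$$\|w_t\|_{\alpha_q}\le\varepsilon^{4/\alpha_q}=\varepsilon^{1-4/q}\le2\varepsilon. \tag{14}$$

Let $b=r_0>r_1>\dots>r_n=a$ be consecutive levels of the schedule such that $[a,b]$ is a $q$-block. Renumber $w$ and $\xi$ so that

$$\xi_j=w_j(X(r_j))-\mathbb E[w_j(X(r_j))\mid X(r_{j-1})].$$

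Consider the Markov chain $Y_k=(X(b),X(r_k))$, which retains its starting point. We claim that

$$\|\delta_k\|_4\le C\ell\varepsilon,\qquad k=1,\dots,n. \tag{15}$$

By duality, it suffices to bound $\sum_{j\le k}\mathbb E[\xi_j\phi(Y_k)]$ for bounded $\phi$ with $\|\phi(Y_k)\|_{4/3}\le1$. The term $j=k$ is at most $2\varepsilon$.

For $j<k$ and $s\in(r_j,r_{j-1}]$, let $w_{j,s}(y)=\mathbb E[w_j(X(r_j))\mid X(s)=y]$. This function is bounded and smooth, and its gradient is bounded by Step 2 of Appendix A.4. By equation 14 and Jensen's inequality, $\|w_{j,s}(X(s))\|_{\alpha_q}\le2\varepsilon$.

Define $u_s$ as in Proposition 3.4, with $r=r_k$. As $s$ decreases, $w_{j,s}(X(s))$ and $u_s(X(b),X(s))$ are bounded martingales. Their differentials are $\nabla w_{j,s}\cdot\mathrm d\bar W$ and $\nabla_yu_s\cdot\mathrm d\bar W$. Itô's isometry and martingale convergence as $s\downarrow r_j$ give

$$\mathbb E[\xi_j\phi(Y_k)]=\int_{r_j}^{r_{j-1}}\mathbb E[\nabla w_{j,s}\cdot\nabla_yu_s]\,\mathrm ds .$$

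By Proposition 3.4, the terms $j<k$ sum to at most

$$C\varepsilon\int_{r_{k-1}}^b\Big(\frac1{s-r_k}+\frac1{\sqrt{(s-r_k)(b-s)}}\Big)\mathrm ds\le C\varepsilon\Big(\log\frac{b-r_k}{r_{k-1}-r_k}+\pi\Big)\le C\ell\varepsilon .$$

This proves equation 15.

**Step 3: the error of a block.** Let $P_{b\to a}$ and $\hat Q_{b\to a}$ be the compositions of the kernels in the block. Because $Y_n$ includes $X(b)$, Proposition 3.1 compares these kernels conditionally on their starting point. Equation 15 and the Cauchy–Schwarz inequality give $\mathbb E[\delta_{k-1}^2\xi_k^2]\le C\ell^2\varepsilon^4$. Together with equation 12, this yields

$$\mathbb E_{x\sim\pi_b}D_{\rm H}^2\big(P_{b\to a}(x,\cdot),\hat Q_{b\to a}(x,\cdot)\big)\le C\ell^2\varepsilon^2+Cn\ell^2\varepsilon^4+C\sum_{t\in\text{block}}\kappa_t^2 . \tag{16}$$

By equation 13, the same bound holds for any single transition, whether or not it lies in a $q$-block.

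**Conclusion.** Treat $t=T$ and $t=0$ as single transitions. Partition the remaining transitions greedily, starting from $s_T$. Each time, take the longest $q$-block that ends at a level of the schedule, or one transition if none fits. Any two consecutive pieces have total logarithmic length greater than $1/(2q\Lambda)$. Since $\log(s_T/s_1)\le\ell$, there are at most $3+4q\Lambda\ell$ pieces in all.

Apply Lemma A.1 and data processing to each piece in turn, with $\mu$ the exact marginal at its start. Summing equation 16 over the pieces proves the theorem. □

### A.6 Proof of Theorem 4.3

**Step 1: reduction to local steering.** Define the permanents

$$\bar{\mathcal H}_t(y)=\sum_\sigma\prod_k\bar h_t(y^{\sigma(k)};\beta_k),\qquad\mathcal H_t(y)=\sum_\sigma\prod_kh_t(y^{\sigma(k)};\beta_k).$$

Summing equation 5 over $\sigma$ shows that $y$ follows local steering for the product prior $p_0^{\otimes(K+1)}$, with potentials $\bar{\mathcal H}_t$. By independence, $\mathcal H_t$ is the exact potential for the terminal weight $\mathcal H_0=\bar{\mathcal H}_0$. The exact marginal at step $t$ is the law of a sample from $\bigotimes_k\tilde p_t^{(k)}$ whose entries have been uniformly shuffled. The product prior satisfies Lemma 3.3(2) with parameter $(K+1)\Lambda_0$.

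**Step 2: the relative error.** Let $y$ be the shuffle of $z\sim\bigotimes_k\tilde p_t^{(k)}$. By Bayes' rule,

$$\frac{\bar{\mathcal H}_t(y)}{\mathcal H_t(y)\prod_kc_{t,k}}=\mathbb E[\Pi_K\mid y],\qquad\Pi_j=\prod_{k\le j}\big(1+v_{t,k}(z^k)\big).$$

If $\mathbb E[U'\mid U]=0$, the second inequality in equation 8 gives $\|U+U'\|_4^2\le\|U\|_4^2+4\|U'\|_4^2$. The factors of $\Pi_j$ are independent and have mean one. Applying this inequality to $\Pi_j$ gives $\|\Pi_j\|_4^2\le e^4$. Applying it to $\Pi_j-1$ then gives $\|\Pi_K-1\|_4^2\le4e^4\varepsilon^2$. Hence the relative error of $\bar{\mathcal H}_t$ is at most $C\varepsilon$ in $L^4$.

**Conclusion.** If $C\varepsilon>1$, the claim is trivial. Otherwise Theorem 4.1 bounds the error in the final law of $y$. Since $\bar h_0$ is exact, the last draw of $\sigma$ given $y$ is the Bayes kernel that maps the shuffled target back to $\bigotimes_k\tilde p_0^{(k)}$. Data processing completes the proof. □

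### A.7 Proof of Theorem 4.4

Set $q=8L$ and $\alpha=2$. Interpolation gives $\|V_s\|_{\alpha_q}\le\varepsilon(B/\varepsilon)^{2/q}\le2\varepsilon$.

Divide a $q$-block $[a,b]$ into equal steps of length $\tau$, with levels $b=r_0>\dots>r_n=a$. Let $Y_k=(X(b),X(r_k))$, and let $\omega_k$ consist of $X(b)$ and the $k$th path segment. Let $\xi_k=\int\nabla V_s\cdot\mathrm d\bar W$ over that segment. By Girsanov's theorem, the guided kernel has density $\exp(\xi_k-\frac12\langle\xi_k\rangle)$, where the quadratic variation satisfies $\langle\xi_k\rangle\le G^2\tau/a$. Taylor expansion gives $\rho_k+\mathbb E\xi_k^4=O(\tau^2)$, uniformly in $k$, as $\tau\to0$. Moreover,

$$\mathbb E[\delta_{k-1}^2\xi_k^2]\le(G^2\tau/a)\,\mathbb E\delta_{k-1}^2 .$$

To bound $\delta_k$, put $\varrho=a\min\{1,\varepsilon^2/G^2\}$. The part of the stochastic integral over levels below $r_k+\varrho$ has $L^2$ norm at most $\varepsilon$. Test the remaining part against a bounded $\phi(Y_k)$ with $\|\phi\|_2\le1$. Itô's isometry gives $\int_{r_k+\varrho}^b\mathbb E[\nabla V_s\cdot\nabla_yu_s]\,\mathrm ds$. By Proposition 3.4, this is at most $C\varepsilon(\log(a/\varrho)+\pi)$. Hence $\|\delta_k\|_2\le CL\varepsilon$.

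Apply Proposition 3.1 and let $\tau\to0$. The expected squared Hellinger error of the block kernel is at most $CL^2\varepsilon^2(1+G^2\log(b/a))$. Partition $[s_1,s_T]$ into at most $1+2q\Lambda\log(s_T/s_1)$ blocks, and sum using Lemma A.1. □

### A.8 Proofs of Theorem 5.1 and Corollary 5.2

Since $R=0$, we have $h_t\equiv1$. In parts (a) and (b), the posterior mean $M_t=2X(s_t)/(2+s_t)$ is a Gaussian reverse martingale with covariance $(2-t/T)I$. Thus $Y_k=\sqrt T\,M_{T-k}$ is a random walk with standard Gaussian steps, with $Y_0\sim\mathcal N(0,TI)$ and $Y_T=\sqrt T\,X_0$. We specify the potentials as functions $a_k$ of $Y_k$.

**Part (a).** Take

$$a_0(y)=1+\varepsilon\operatorname{sign}(y),\qquad a_k(y)=1+\varepsilon\cos(y-k\pi/2)\quad(1\le k<T),\qquad a_T=1 .$$

Let $\hat Y_k$ be the steered chain, $\Theta_k=\hat Y_k-k\pi/2\pmod{2\pi}$, and $\lambda=e^{-1/2}$. For $1\le k<T$, given $\Theta_{k-1}=\Theta$, the increment $g$ has density

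$$\mathcal N(g;0,1)\,\frac{1+\varepsilon\sin(\Theta+g)}{1+\varepsilon\lambda\sin\Theta},\qquad\text{with mean}\qquad f(\Theta)=\frac{\varepsilon\lambda\cos\Theta}{1+\varepsilon\lambda\sin\Theta}.$$

The next phase is $\Theta+g-\pi/2$, so the phases form a homogeneous Markov chain on the circle. For $\varepsilon\le\frac12$, its transition density is bounded below by an absolute constant. It therefore contracts total variation by a fixed factor. One step moves the uniform law by $O(\varepsilon)$, so the stationary law $\nu$ is within $O(\varepsilon)$ of uniform.

Let $z=\mathbb E_\nu e^{i\Theta}$. With $g$ an independent standard Gaussian, stationarity gives

$$z=-i\,\mathbb E\big[e^{i(\Theta+g)}\big(1+\varepsilon\sin(\Theta+g)-\varepsilon\lambda\sin\Theta\big)\big]+O(\varepsilon^2)=-i\lambda z+\tfrac\varepsilon2(1-\lambda^2)+O(\varepsilon^2).$$

Since $\mathbb E_\nu[\sin\Theta\cos\Theta]=O(\varepsilon)$, it follows that

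$$\mathbb E_\nu f=\varepsilon\lambda\operatorname{Re}z+O(\varepsilon^3)=\frac{\lambda(1-\lambda^2)}{2(1+\lambda^2)}\,\varepsilon^2+O(\varepsilon^3).$$

By geometric convergence to $\nu$, for $T\ge C$ and $\varepsilon\le c$,

$$D:=\mathbb E\hat Y_T=\varepsilon\sqrt{2T/\pi}+(T-1)\,\mathbb E_\nu f+O(\varepsilon)\ge c(\varepsilon\sqrt T+\varepsilon^2T).$$

Moreover, $\mathrm{Var}(\hat Y_T)\le CT$. Indeed, $\hat Y_T$ is the sum of $\hat Y_0$, a martingale with bounded conditional variances, and the variables $f(\Theta_k)$, whose covariances decay geometrically.

The exact endpoint $Y_T$ has mean zero and variance $2T$. Integrate $y-D/2$ against the difference of the two laws and apply the Cauchy–Schwarz inequality. This gives $D^2\le\Delta(\tilde p_0,\hat p_0)\,(CT+D^2/2)$, which proves (a).

**Part (b).** Put $Z_k=Y_k/\sqrt T\sim\mathcal N(0,\varsigma_k^2I)$, where $\varsigma_k^2=1+k/T$. Number the coordinates $0,\dots,T-1$. For large $T$, choose $a$ so that $\mathbb P(\mathcal N(0,1)<-a)=(\log T)^2/T$. Then $a\to\infty$ and $a^2\le2\log T$. For $1\le k<T$, let

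$$u_k=a^{-1}e_0+\sqrt{1-a^{-2}}\,e_k,\qquad a_k=\mathbf 1\{u_k\cdot Z_k\ge-a\varsigma_k\},$$

and let $a_0=a_T=1$. These potentials have the stated errors.

We realize the steered chain $\hat Z$, started at $Z_0$, as follows. Propose $\hat Z_{k-1}+Z_k-Z_{k-1}$. If the proposal violates the constraint, resample its $u_k$-component from the conditioned law. This adds $J_ku_k$, where $J_k\ge0$ is at least the size of the violation. With $S_k=a^{-1}\sum_{j\le k}J_j$, the proposal has coordinate $Z_k^0+S_{k-1}$ along $e_0$ and coordinate $Z_k^k$ along $e_k$. The variables $\zeta_k=Z_k^k/\varsigma_k$ are independent standard Gaussians.

Fix $M\ge1$, and consider the event that $\max_k|Z_k^0|\le M$ and $S_{T-1}\le2M$. On this event, $J_k\ge1/a$ whenever

$$\zeta_k\le-\frac{a+(3M+1)/a}{\sqrt{1-a^{-2}}}=-a-O_M(1/a).$$

Each of these inequalities has probability at least $c_M(\log T)^2/T$. With probability tending to one, at least $\frac12c_M(\log T)^2$ of them hold. On our event, this forces $S_{T-1}\ge\frac14c_M\log T>2M$ for large $T$, a contradiction. The event therefore has vanishing probability.

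Since $\hat Z_T^0=Z_T^0+S_{T-1}$, Kolmogorov's inequality gives $\liminf_T\mathbb P(\hat Z_T^0>M)\ge1-2/M^2$. In contrast, $\mathbb P(Z_T^0>M)\le2/M^2$. Let $M\to\infty$.

**Part (c).** The data consist of $T-1$ independent groups of coordinates. Group $t\in\{1,\dots,T-1\}$ has a hidden uniform sign $b_t$. Given $b_t$, it has $n_t$ independent coordinates with density $(1+b_t\sin(\omega x))\,\mathcal N(x;0,1)$. At noise level $s$, each coordinate has density

$$\Big(1+b_t\,e^{-\omega^2\tau(s)/2}\sin\frac{\omega y}{1+s}\Big)\,\mathcal N(y;0,1+s),\qquad\tau(s)=\frac s{1+s}.$$

As $\omega\to\infty$, the squared Hellinger distance between the densities for the two signs is of order $e^{-\omega^2\tau(s)}$. Choose

$$n_t=\big\lceil\exp\big(\omega^2(\tau(s_t)+\tau(s_{t+1}))/2\big)\big\rceil .$$

The two conditional laws of the group then become mutually singular at level $s_t$ and indistinguishable at level $s_{t+1}$. Hence the likelihood-ratio decoder $\hat b_t(x_t)\in\{\pm1\}$ equals $b_t$ with probability tending to one, and $\mathbb E[\hat b_t\mid x_{t+1}]\to0$ in probability.

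Take $\bar h_t=1+\varepsilon\hat b_t$ for $1\le t<T$, and $\bar h_0=\bar h_T=1$. The groups remain independent under steering. Relative to its exact law, the trajectory of group $t$ has density

$$\frac{1+\varepsilon\hat b_t}{1+\varepsilon\,\mathbb E[\hat b_t\mid x_{t+1}]},$$

whose $L^1$ distance from $1+\varepsilon b_t$ tends to zero. Decode each sign from the output by adding fresh noise of variance $s_t$ and applying $\hat b_t$. In the limit, this gives $T-1$ independent signs with mean $\varepsilon$ under $\hat p_0$ and mean zero under $\tilde p_0$. The squared Hellinger distance between these two laws is at least $c\min\{1,T\varepsilon^2\}$. Data processing proves (c) for sufficiently large $\omega$. □

**Corollary 5.2.** For $1\le\alpha\le4$, we have $\min\{v^4,|v|\}\le|v|^\alpha$. For $\alpha\ge4$, we have $\|v\|_4\le\|v\|_\alpha$. Thus equation 4 holds with $\varepsilon^4=T^{-\gamma\min(\alpha,4)}$, and Theorem 4.1 gives the first claim. For the second claim, use Theorem 5.1(a) with $\varepsilon=T^{-1/4}$ when $\alpha\ge4$, and Theorem 5.1(b) when $\alpha<4$. □
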